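# Distributed Computation for Diagonally Dominant and Leontief Linear Programs with Almost Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized method is given for linear programs in $m$ variables whose constraints are divided among at most $m$ processors and whose solution is determined by an M-matrix basis. Let $H$ be a known bound on the inverse of that basis. With probability at least $2/3$, the method finds the solution to accuracy $\varepsilon$, relative to a known bound on its size. Each processor exchanges $(m\log(mH/\varepsilon))^{1+o(1)}$ bits, whatever the number and density of the constraints. For the diagonally dominant programs studied by Tseng, $H=1/(1-\beta)$, where $\beta$ is the contraction modulus. The worst-case traffic and number of computations of asynchronous relaxation are linear in $H$; here both are almost logarithmic in $H$. For $\varepsilon\le 1/H$ the traffic is optimal up to the $o(1)$ in the exponent. Local computation is unrestricted, and the method is obtained by a minimax argument.

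## 1. Introduction

Tseng [19] showed that a diagonally dominant linear program, such as the one arising in discounted dynamic programming, can be solved by processors that asynchronously relax blocks of variables. His main result bounds the rate of convergence by $\beta_{\mathcal C}^{1/L}$. Here $L$ is the synchronization parameter, and the modulus $\beta_{\mathcal C}$ of the partition equals the coordinatewise modulus $\beta$ in the worst case. With $H=1/(1-\beta)$, reducing the error by a factor $\varepsilon$ then takes about $LH\ln(1/\varepsilon)$ computations. Even with good synchronization, a processor may receive about $mH\ln(1/\varepsilon)$ numbers. Cutting plane methods replace $H$ by its logarithm, but they transmit about $m$ constraints of $m$ coefficients each. For dense constraints we know of no earlier bound on the traffic of order below $\min\{mH,m^2\}$, even with two processors.

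In this paper we show that $N^{1+o(1)}$ bits per processor and $LN^{1+o(1)}$ computations suffice, where
$$N=m\ln(mH/\varepsilon).$$
The method transmits sparse random samples of constraints, and the sign pattern of the optimal basis guarantees that enough of these samples are informative. Diagonal dominance can therefore be replaced by a condition on that one basis. The method is randomized, and under Tseng's assumptions it can be made free of error, with the bounds holding in expectation. As in [19], a local computation counts as one unit. Unlike a relaxation step, however, it is not known to take polynomial time, so our result concerns communication and not arithmetic.

## 2. Problem Definition

There are $R$ processors, $2\le R\le m$. Processor $k$ holds a finite set $\mathcal D_k$ of pairs $(r,b)$, where $r$ is a linear functional on $\mathbb R^m$ and $b$ is a scalar. The problem is

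$$(\mathcal P)\qquad \text{Maximize } a^Tx\quad\text{subject to}\quad r(x)\le b,\quad (r,b)\in\mathcal D_1\cup\dots\cup\mathcal D_R .$$

We write $|\cdot|$ for the Euclidean norm, $|r|_1$ for the sum of the absolute coefficients of $r$, and $e$ for the vector of ones.

**Assumption A:** $a\ge0$.

**Assumption B:** There are a feasible point $x^*$ and $m$ constraints, tight at $x^*$, whose matrix $B$ has nonpositive off-diagonal entries and a nonnegative inverse.

**Assumption C:** Every constraint has $|r|_1\le2$, we have $\|x^*\|_\infty\le1$, and $B^{-1}e\le He$ for a known $H\ge1$.

Every feasible $x$ satisfies $Bx\le Bx^*$ and hence $x\le x^*$. Thus $x^*$ is the largest optimal solution. Assumption C fixes the units: we measure $x$ from the starting point, in multiples of a bound on the initial error. Every processor is to obtain a vector within $\varepsilon\le1/2$ of $x^*$ in the sup norm.

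### Special cases of $\mathcal P$

In [19] the constraints are $C^kx\le d^k$, $k=1,\dots,K$. Each $C^k$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Each processor holds the rows indexed by its block of variables. Divide every row by its diagonal entry, and let $\beta<1$ be the largest resulting off-diagonal absolute row sum. By [19, Lemma 2], for each $i$ some row with index $i$ is tight at $x^*$. So Assumption B holds, and we may take $H=1/(1-\beta)$.

More generally, suppose that each constraint has at most one positive coefficient and that the feasible set is nonempty and bounded above. This is the Leontief case, and Assumption B again holds (cf. Cottle and Veinott [10]). Indeed, a basic optimal dual solution for the objective $e^Tx$ writes $e$ as a positive combination of at most $m$ tight rows. Each coordinate needs a row that is positive there. Hence there is exactly one row per coordinate, and $B^Ty=e$ with $y>0$, which gives $B^{-1}\ge0$. The relaxation mapping need not be contractive in this case.

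Tsitsiklis and Luo [20] studied the communication needed for convex optimization, and gave a lower bound linear in $m$ and an upper bound quadratic in $m$. For general linear programs with $\ell$-bit data, Vempala, Wang and Woodruff [21] obtain an exact solution with $\tilde O(Rm^3\ell)$ bits in total. Ghadiri et al. [11] solve well-conditioned programs approximately with $\tilde O((Rm^{3/2}+m^2)\ell)$ bits. Subquadratic bounds are known for matching [4] and network flows [6], [12], whose constraints are sparse. When $K=1$, Tseng's problem is a linear system, for which sparse approximations are available [8]. The fast dynamic programming algorithms of [13] and [14] reduce arithmetic on one machine and are not comparable with our result.

## 3. The Sequential Sampling Method

### Sparse samples of a row

Let $n=m+1$. In the next two lemmas, coordinates are numbered $0,\dots,m$. A *row at $i$* is a functional
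$$r(\zeta)=\sum_jp_j(\zeta_i-\zeta_j),\qquad p\ge0,\quad p\ne0 .$$
We also apply $r$ to a family of vectors $v=(v_0,\dots,v_m)$. An *$s$-sample* $\tilde r$ of $r$ is obtained by replacing $p$ with a finitely valued random vector $\tilde p\ge0$ that has mean $p$, at most $s$ nonzero entries, and $e^T\tilde p\le2e^Tp$.

Rows $r_0,\dots,r_m$, with $r_i$ at $i$, are *balanced* by weights $y_i\ge0$ if $\sum_iy_ir_i=0$. Both lemmas are invariant under rescaling of the rows, so in their proofs we take the vector $p^i$ of each $r_i$ to have sum one.

We use two facts about Gaussian vectors.

* If $Y$ is centered Gaussian and $K$ is closed, convex and symmetric, then $\Pr[Y+h\in K]\le\Pr[Y\in K]$ for every $h$ (Anderson [1]).
* If $g$ is standard Gaussian and $F$ is $\ell$-Lipschitz, then $\Pr[F(g)\le EF(g)-u]\le\exp(-u^2/2\ell^2)$ for $u>0$ (see [5]).

**Lemma 1** *Let the rows $r_i$ be balanced by $y$, let $v_0,\dots,v_m$ lie in a Euclidean space, and let $0<\eta<1$. There are $s$-samples $\tilde r_i$, with $s=O(\eta^{-2}\ln^3n)$, such that*
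$$\sum_iy_i\big(E|\tilde r_i(v)-r_i(v)|^2\big)^{1/2}\le\eta\sum_iy_i|r_i(v)| .$$

**Proof:** Let $g$ be standard Gaussian. We first choose offsets that equalize the cells of a maximum, as is done for power diagrams in [2]. (A related balancing is used for contractions in [7].) The convex function
$$h\mapsto E\max_j(g^Tv_j+h_j)-e^Th/n$$
is unchanged by adding constants to $h$ and is at least $\max_jh_j-e^Th/n$. It therefore has a minimizer $h$. The right derivative in $h_i$ is nonnegative there, so each $i$ attains the maximum with probability at least $1/n$.

Fix $i$ and put
$$p=p^i,\qquad d_j=v_i-v_j,\qquad \rho=\sqrt{2\ln2n},\qquad t=t_i=\rho|r_i(v)|+r_i(h).$$
When $i$ attains the maximum,
$$\sum_jp_j|g^Td_j+h_i-h_j|=g^Tr_i(v)+r_i(h).$$
The right side exceeds $t$ with probability at most $1/(2n)$. Hence $t\ge0$, and Anderson's inequality gives
$$\Pr[F(g)\le t]\ge\frac1{2n},\qquad\text{where } F(g)=\sum_jp_j|g^Td_j| .\tag{1}$$

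Note that $F(g)=\max_{w\in Z}g^Tw$, where $Z=\{\sum_j\xi_jp_jd_j:|\xi_j|\le1\}$. Choose $w_1,\dots,w_k\in Z$, each at distance more than $2t$ from the span of its predecessors, until no further choice is possible. Given the preceding products, $g^Tw_l$ lies in $[-t,t]$ with probability at most $1/2$. So (1) implies $k\le\log_22n$.

Let $\Pi$ be the projection orthogonal to $w_1,\dots,w_k$. Then $g\mapsto F(\Pi g)$ is $2t$-Lipschitz. Applying Anderson's inequality conditionally on $g-\Pi g$ shows that $\Pr[F(\Pi g)\le t]\ge1/(2n)$. By concentration, $EF(\Pi g)\le t+2\rho t$, and therefore
$$\sum_jp_j|\Pi d_j|=\sqrt{\pi/2}\;EF(\Pi g)\le4\rho t .$$

The probability vectors $p'$ with $(I-\Pi)\sum_jp'_jd_j=(I-\Pi)r_i(v)$ form a polytope whose vertices have at most $k+1$ nonzero entries. Write $p=\sum_l\alpha_l\pi^l$ as a convex combination of vertices, and let $a_l=|\sum_j\pi^l_jd_j|$. Then
$$A_i:=\sum_l\alpha_la_l\le|r_i(v)|+4\rho t_i .$$
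Because the rows are balanced, $\sum_iy_ir_i(h)=0$. Hence
$$\sum_iy_iA_i\le(1+4\rho^2)\sum_iy_i|r_i(v)| .$$

We finish with Maurey's averaging argument. Put $\gamma_l=(1+a_l/A_i)/2$, or $\gamma_l=1$ if $A_i=0$, and draw $\pi^l/\gamma_l$ with probability $\alpha_l\gamma_l$. This is a $(k+1)$-sample whose value at $v$ has norm at most $2A_i$. The average of $M$ independent copies has root mean square error at most $2A_i/\sqrt M$. Take $M=\lceil4(1+4\rho^2)^2/\eta^2\rceil$. Q.E.D.

An inequality constraint controls only the first moment of its slack, so we need Lemma 1 with an exponent $q$ close to 1. For a finitely valued random vector $z$, define
$$\|r\|=(E|r(z)|^q)^{1/q},\qquad \operatorname{err}(\tilde r)=(E\|\tilde r-r\|^q)^{1/q}.\tag{2}$$
We pass from 2 to $q$ by Marcinkiewicz's interpolation argument and an obstacle decomposition. Ouyang, Spector and Stockdale [16] used such a decomposition to bound Riesz transforms, and Wang [22] used one on undirected graphs.

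**Lemma 2** *Let $1<q\le3/2$, let the rows $r_i$ be balanced by $y$, and let $\sigma_i>0$ satisfy $\sigma_i\ge\|r_i\|$. For $s=\lceil(C_0/(q-1))^{q/(q-1)}\ln^3n\rceil$, with $C_0$ an absolute constant, there are $s$-samples such that*
$$\sum_iy_i\min\{\sigma_i,\operatorname{err}(\tilde r_i)\}\le10^{-5}\sum_iy_i\sigma_i .$$

**Proof:** We may assume that the numbers $\omega_i=y_i\sigma_i$ sum to one. Put $f_i=r_i(z)/\sigma_i$, so that $E|f_i|^q\le1$. Throughout, $\lambda$ ranges over $1,2,4,\dots$, and
$$b_i^\lambda=\min\{|f_i|,f_i^2/\lambda\}.$$
Summing two geometric series gives
$$\sum_\lambda\lambda^{q-1}Eb_i^\lambda\le\Gamma:=4/(q-1).\tag{3}$$

For each value of $z$, let $z^\lambda$ be a fixed point of the mapping
$$\zeta_i\mapsto\operatorname{median}\{z_i,\ (p^i)^T\zeta-\lambda\sigma_i,\ (p^i)^T\zeta+\lambda\sigma_i\},\qquad i=0,\dots,m .$$
One exists in the cube $[\min_jz_j,\max_jz_j]^n$ by Brouwer's theorem. Let $u=z-z^\lambda$. Then $|r_i(z^\lambda)|\le\lambda\sigma_i$, and $r_i(z^\lambda)=\lambda\sigma_i\operatorname{sign}(u_i)$ whenever $u_i\ne0$.

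Let $u^+$ be the vector with entries $|u_j|$, and define
$$\chi_i^\lambda=\lambda/2\ \text{ if }u_i\ne0,\qquad\chi_i^\lambda=(p^i)^Tu^+/\sigma_i\ \text{ if }u_i=0 .$$
If $u_i\ne0$, then $r_i(u^+)\le\operatorname{sign}(u_i)r_i(u)\le\sigma_i(|f_i|-\lambda)$. If $u_i=0$, then $r_i(u^+)=-\sigma_i\chi_i^\lambda$. Since $|f_i|-\lambda/2\le b_i^\lambda$, in both cases $r_i(u^+)\le\sigma_i(b_i^\lambda-\chi_i^\lambda)$. Balance now yields
$$\sum_i\omega_i\chi_i^\lambda\le\sum_i\omega_ib_i^\lambda .\tag{4}$$
We also have
$$\big(r_i(z^\lambda)/\sigma_i\big)^2\le2\lambda(b_i^\lambda+\chi_i^\lambda).\tag{5}$$
This is immediate if $u_i\ne0$. Otherwise it follows from $|r_i(z^\lambda)|/\sigma_i\le\min\{\lambda,|f_i|+\chi_i^\lambda\}$.

The quadratic form $Q(r)=\sum_\lambda\lambda^{q-2}E\,r(z^\lambda)^2$ is finite and nonnegative, so it equals $|r(v)|^2$ for some family $v$. By (3)–(5), $\sum_i\omega_iQ(r_i)/\sigma_i^2\le4\Gamma$. Take the samples of Lemma 1 for $v$, independent of $z$, and put $D_i=(E\,Q(\tilde r_i-r_i))^{1/2}/\sigma_i$. By the Cauchy–Schwarz inequality,
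$$\sum_i\omega_iD_i\le2\eta\sqrt\Gamma .$$

Let $w_i=(\tilde r_i-r_i)/\sigma_i$ and $0<\gamma<1$. If $u_i=0$, the mean of $|w_i(u)|$ over the sample is at most $2\chi_i^\lambda$, because $\tilde p\ge0$. If $u_i\ne0$, then $2\chi_i^\lambda/(\gamma\lambda)\ge1$. Markov's inequality, applied to the two parts of $z=u+z^\lambda$, therefore gives
$$\Pr[|w_i(z)|>2\gamma\lambda]\le\frac{2E\chi_i^\lambda}{\gamma\lambda}+\frac{E\,w_i(z^\lambda)^2}{\gamma^2\lambda^2}.$$
It follows that
$$E|w_i(z)|^q\le(2\gamma)^q+\sum_\lambda(4\gamma\lambda)^q\Pr[|w_i(z)|>2\gamma\lambda]\le A_i+8D_i^2/\gamma,$$
where $A_i=3\gamma^q+16\gamma^{q-1}\sum_\lambda\lambda^{q-1}E\chi_i^\lambda$. By (3) and (4), $\sum_i\omega_iA_i\le19\Gamma\gamma^{q-1}$. Since $\min\{1,x\}\le x^{q/2}$,
$$\sum_i\omega_i\min\{1,\operatorname{err}(\tilde r_i)/\sigma_i\}\le\sqrt{19\Gamma\gamma^{q-1}}+6\eta\sqrt{\Gamma/\gamma}.$$
Choose $\gamma$ and then $\eta$ to make each term equal to $10^{-5}/2$. The value of $s$ follows from Lemma 1. Q.E.D.

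### The method for a known distribution of problems

By decreasing $\varepsilon$, we may assume that $N$ exceeds any required absolute constant. The symbol $o(\cdot)$ refers to $N\to\infty$, uniformly in the other data. Set
$$q=1+\sqrt{\frac{\ln\ln N}{\ln N}},\qquad\Lambda=N^2,\qquad\theta=\frac{\Lambda^{1-q}}4,\qquad\mu=\theta^5,$$
$$T=\lceil N\theta^{-11}\rceil,\qquad\delta=\frac{\varepsilon}{4000mH},\qquad D=\Big\lceil\frac{10m}{\theta\delta}\Big\rceil,$$
and take $s$ from Lemma 2. Then $s$ and $1/\theta$ are $\exp(O(\sqrt{\ln N\ln\ln N}))$, and $\theta\ln N=o(1)$.

A *grid instance* consists of sets $\mathcal D_1,\dots,\mathcal D_R$ and a point $X\in[-1,1]^m$, unknown to the processors, with the following properties.

* All the numbers involved are multiples of $1/D$.
* Every constraint has $|r|_1\le2$ and $|b|\le3$, and is satisfied by $X$.
* Some $m$ constraints have slack at most $\theta\delta$ at $X$, and their matrix $B$ has nonpositive off-diagonal entries, $B^{-1}\ge0$ and $B^{-1}e\le2He$.

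There are finitely many grid instances. Until Section 5, the instance is drawn from a distribution known to all processors.

Identify an affine function $f$ with the vector in $\mathbb R^n$ for which $f(x)=f^T(1,x)$. The *transcript* is the sequence of public announcements. It determines matrices
$$G_0=I,\qquad G_t=G_{t-1}+f_{t1}f_{t1}^T+f_{t2}f_{t2}^T,$$
where the functions $f_{t1},f_{t2}$ are specified below. Let $\Omega_t$ be the event $(1,X)^TG_t(1,X)\le\Lambda^2$. These events decrease with $t$, and $\Omega_0$ is certain.

At step $t$, let $\nu$ be the conditional distribution of $X$ given the preceding transcript and $\Omega_{t-1}$. If this condition has probability zero, the method stops with output 0. Let $c$ be the mean of $\nu$, and use (2) with $z=X-c$, $X\sim\nu$. For an affine $f$ vanishing at $c$, let $\|f\|$ be the norm of its linear part. Put $|f|_*=(f^TG_{t-1}^{-1}f)^{1/2}$. Then
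$$|f(x)|\le\Lambda|f|_*\quad\text{for all $x$ in the support of }\nu.\tag{6}$$

Let $\kappa(r)$ be the infimum of $\operatorname{err}(\tilde r)$ over finitely valued random functionals with mean $r$, at most $s+1$ nonzero coefficients, and $|\tilde r|_1\le32H$. Define
$$\sigma=\sigma(r)=\max\{\|r\|,\ 100\kappa(r),\ \delta\}.$$
A constraint $(r,b)$ is *useful* if

(i) $r(c)-b\ge2\theta\sigma$, or

(ii) $\sigma=\|r\|$ and $r(c)-b\ge-\theta\sigma/6$.

**Lemma 3** *For every constraint there is a finitely valued random affine function $F$ with mean $\bar f(x)=r(x-c)/\sigma$ and $(E\|F-\bar f\|^q)^{1/q}\le1/16$. Every value of $F$ vanishes at $c$, involves at most $s+1$ variables, and satisfies $\|F\|\le2$ and $|F|\le128H/\delta$.*

**Proof:** Take $\tilde r$ as in the definition of $\kappa$, with error at most $\sigma/64$. Let $\xi=\|\tilde r-r\|/\sigma$ and $\gamma=(1+\xi)/(1+E\xi)\ge64/65$. Multiply the probability of each outcome by $\gamma$, and set $F(x)=\tilde r(x-c)/(\gamma\sigma)$. The mean of $F$ is $\bar f$, we have $\|F\|\le1+E\xi$, and the bound on $|F|$ follows from $\|c\|_\infty\le1$. Finally, $\|F-\bar f\|\le(2\xi+E\xi)/\gamma$. Its $q$th moment under the new probabilities is therefore at most $(65/64)^{q-1}(3/64)^q\le16^{-q}$. Q.E.D.

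Consider a function $f$ that involves at most $s+1$ variables, vanishes at $c$, and has $|f|_*\le\mu$. We *encode* it as follows. Name its variables. Expand $f$ in an agreed $|\cdot|_*$-orthonormal basis of the affine functions of those variables that vanish at $c$. Round each coordinate, randomly and without bias, to an adjacent multiple of $1/(16(s+1)\Lambda)$. This takes $O(s\ln N)$ bits. The rounding error has $|\cdot|_*$-norm at most $1/(16\Lambda)\le\mu/2$, so by (6) it has $\|\cdot\|$-norm at most $1/16$.

Step $t$, for $t=1,\dots,T$, is the following. Here $x_j$ denotes the $j$th coordinate functional, and $f_{t2}=0$ unless stated otherwise.

1. If $\|x_j\|<200H\delta$ for every $j$, stop with output $c$.

2. Otherwise, the lowest numbered processor that has a useful constraint selects one, together with its $F$, by a fixed rule.
   * If some value of $F$ has $|F|_*>\mu$, the processor scales one such value down to $|\cdot|_*$-norm $\mu$ and announces its encoding $f_{t1}$. This is a *scaling step*.
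   * If not, it announces independent encodings $f,f'$ of two independent draws of $F$. This is a *test step*, with $f_{t1}=f$, $f_{t2}=f-f'$ and
   $$\psi_t(x)=f(x)+\theta|f(x)|^q-2\theta|f(x)-f'(x)|^q .$$

3. If no processor has a useful constraint, this fact is announced. Take the first $j$ with $\|x_j\|\ge200H\delta$, and let $f(x)=(c_j-x_j)/\|x_j\|$.
   * If $|f|_*>\mu$, this is a scaling step with $f_{t1}=\mu f/|f|_*$.
   * If not, it is a test step with $f_{t1}=\psi_t=f$.

If the method has not stopped after $T$ steps, its output is 0. In a scaling step we put $\psi_t=0$. The functions $\psi_t$ are used only in the analysis. In every step that does not stop,
$$|f_{t1}|_*,\ |f_{t2}|_*\le4\mu,\qquad\|f_{t1}\|+\|f_{t2}\|\le9 .\tag{7}$$

## 4. Convergence analysis

We first show that each test step distinguishes the true $X$ from an independent draw from $\nu$. We then show that this cannot happen often.

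**Lemma 4** *Condition on the instance and on the transcript before step $t$. If $\Omega_{t-1}$ holds and step $t$ is a test step, then*
$$E\Big[\int\psi_t\,d\nu-\psi_t(X)\Big]\ge\theta/10 .$$

**Proof:** The conditioning determines the type of the step. Suppose first that a useful constraint $(r,b)$ is selected. The functions $f,f'$ have mean $\bar f$ and vanish at $c$, and $(E\|f-\bar f\|^q)^{1/q}\le1/8$. Hence $E\|f-f'\|^q\le1/4$, and
$$E\int\psi_t\,d\nu\ge\theta(\|\bar f\|^q-1/2).$$
Let $u=\bar f(X)$. By Jensen's inequality,
$$E|f(X)|^q\le2|u|^q+2E|f(X)-u|^q\le2|u|^q+2E|f(X)-f'(X)|^q .$$
Since $|u|\le\Lambda$ by (6),
$$E\psi_t(X)\le u+2\theta|u|^q\le u+|u|/2 .$$
The last expression increases with $u$, and $u\le(b-r(c))/\sigma$ because $X$ is feasible. So the difference in the lemma is at least $-\theta/2+\theta$ in case (i), and at least $\theta/2-\theta/4$ in case (ii).

Suppose now that no constraint is useful. Let $(r_i,b_i)$, $1\le i\le m$, be the constraints forming $B$, and write $\sigma_i=\sigma(r_i)$ and $\kappa_i=\kappa(r_i)$. If $\sigma_i=\|r_i\|$, then $r_i(c)-b_i<-\theta\sigma_i/6$. Otherwise $\sigma_i\le100\kappa_i+\delta$ and $r_i(c)-b_i<2\theta\sigma_i$. The slack at $X$ is at most $\theta\delta$, so in both cases
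$$r_i(X-c)\ge\theta(\sigma_i/6-300\kappa_i-4\delta).\tag{8}$$

Let $w=B^{-1}e$. From $B_{ii}w_i\ge1$ we get $1/2\le w_i\le2H$. In the variables $\zeta_k=x_k/w_k$ and $\zeta_0=0$,
$$r_i=(\zeta_i-\zeta_0)+\sum_{k\ne i}|B_{ik}|w_k(\zeta_i-\zeta_k)$$
is a row at $i$, of total weight $B_{ii}w_i\le4H$. Its $s$-samples, written in the variables $x$, are therefore admissible in the definition of $\kappa_i$.

Let $(y_1,\dots,y_m)$ be row $j$ of $B^{-1}$, so that $\sum_iy_ir_i=x_j$ and $\sum_iy_i\le2H$. Adjoin the row $r_0=w_j(\zeta_0-\zeta_j)$, with $y_0=1$ and $\sigma_0=\|x_j\|$. The rows are now balanced, and
$$200H\delta\le\sigma_0\le\Sigma:=\sum_{i\ge1}y_i\sigma_i .$$
Since $\kappa_i\le\sigma_i$, Lemma 2 gives $\sum_{i\ge1}y_i\kappa_i\le2\cdot10^{-5}\Sigma$. Multiplying (8) by $y_i$ and summing, we obtain
$$X_j-c_j\ge\theta(1/6-0.006-0.04)\Sigma\ge\theta\sigma_0/10 .$$
As $\int\psi_t\,d\nu=0$, this is the claim. Q.E.D.

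The next proof uses the tangent sequence and sequential covering technique of Rakhlin, Sridharan and Tewari [17]. The cover is built by online ridge regression (see [3]) on randomly rounded labels.

**Lemma 5** *Let $0<\alpha\le1/2$, $W=20T\Lambda$, $\tau\le\alpha^4/\ln W$ and $J=\lceil\log_2(\Lambda/\alpha)\rceil$. On a finite probability space with a filtration $(\mathcal F_t)$, let $Y$ be a random vector in $\mathbb R^n$ with $|Y|^2\le n$. For $1\le t\le T$ and $1\le k\le4$, let $f_{tk}\in\mathbb R^n$ and $\phi_{tk}:\mathbb R\to\mathbb R$ be $\mathcal F_t$-measurable, with $\phi_{tk}$ 1-Lipschitz and $\phi_{tk}(0)=0$. Define $G_t$ from $f_{t1},f_{t2}$ as above. Suppose that*

*(a) given $\mathcal F_{t-1}$, the tuples $(f_{tk},\phi_{tk})_{k=1,2}$ and $(f_{tk},\phi_{tk})_{k=3,4}$ are independent and identically distributed;*

*(b) $f_{tk}^TG_{t-1}^{-1}f_{tk}\le\tau$, and $u_{tk}=f_{tk}^TY$ satisfies $|u_{tk}|\le\Lambda$.*

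*Let $U=\sum_{t,k}|u_{tk}|$, $\epsilon_1=\epsilon_2=1$ and $\epsilon_3=\epsilon_4=-1$. Then*
$$\Big|E\sum_{t,k}\epsilon_k\phi_{tk}(u_{tk})\Big|\le J\big(13\alpha EU+9n/\alpha^2\big)+4\alpha T .$$

**Proof:** Since each $\phi_{tk}$ may be negated, an upper bound suffices. Let $[u]_\lambda$ be the projection of $u$ on $[-\lambda,\lambda]$, and let $\phi^\lambda(u)=\phi([u]_{2\lambda})-\phi([u]_\lambda)$. For $|u|\le\Lambda$,
$$\phi(u)=\phi([u]_\alpha)+\sum_\lambda\phi^\lambda(u),\qquad\lambda=\alpha,2\alpha,\dots,2^{J-1}\alpha .$$
The first terms contribute at most $4\alpha T$. Fix $\lambda$ and put $\Delta=\sum_{t,k}\epsilon_k\phi^\lambda_{tk}(u_{tk})$.

Each $\phi^\lambda$ is 1-Lipschitz, is bounded by $\lambda$, and vanishes on $[-\lambda,\lambda]$. Consequently
$$|\phi^\lambda(u)-\phi^\lambda(\hat u)|\le\alpha|u|+\frac{2(u-\hat u)^2}{\alpha\lambda}.\tag{9}$$
For $|u|\ge\lambda/2$ this follows from the inequality of the arithmetic and geometric means. For $|u|<\lambda/2$, the left side is zero unless $|u-\hat u|>\lambda/2$.

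Let $M_t$ be the matrix with the four rows $f_{tk}^T$. Put $\hat G_t=I+\sum_{l\le t}M_l^TM_l\succeq G_t$ and $\rho=\lambda\ln W/\alpha^2$. For an integer array $A=(A_1,\dots,A_T)$ with $A_t\in\mathbb Z^4$, define
$$\hat Y_t=\rho\,\hat G_t^{-1}\sum_{l\le t}M_l^TA_l,\qquad\hat u_{tk}=f_{tk}^T\hat Y_{t-1},$$
$$d_t=\sum_k\epsilon_k\phi_{tk}^\lambda(\hat u_{tk}),\qquad\mathcal E=\sum_{t,k}(u_{tk}-\hat u_{tk})^2 .$$

For fixed $A$, assumption (a) makes $d_t$ symmetric given $\mathcal F_{t-1}$. Let $\eta=\alpha/\lambda$. Since $\cosh x\le\exp(x^2/2)$, the variable $Z_A=\exp\sum_t(\eta d_t-\eta^2d_t^2/2)$ has mean at most one. Thus $Z=\sum_{A\ne0}W^{-|A|_1}Z_A$ satisfies
$$EZ\le\big(1+2/(W-1)\big)^{4T}-1\le20T/W=1/\Lambda .$$
We have $\ln Z\le Z$, and $d_t=0$ when $A=0$. So for all $A$ simultaneously,
$$\sum_td_t\le\frac\eta2\sum_td_t^2+\frac{|A|_1\ln W+Z}\eta .$$
Now $d_t^2\le4\lambda\sum_k|\phi_{tk}^\lambda(\hat u_{tk})|$. Using (9) both in this bound and to compare $\Delta$ with $\sum_td_t$, we find
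$$\Delta\le4\alpha U+\frac{4\mathcal E}{\alpha\lambda}+\frac\lambda\alpha\big(|A|_1\ln W+Z\big)\qquad\text{for every }A.\tag{10}$$

Fix an outcome. Choose the $A_{tk}$ independently, by rounding $u_{tk}/\rho$ without bias to an adjacent integer, and let $E_A$ denote the mean over this choice. Then $E_A|A|_1=U/\rho$, and $\xi_{tk}=\rho A_{tk}-u_{tk}$ has mean zero and variance at most $\rho|u_{tk}|$. Put
$$S_t=\hat G_t(\hat Y_t-Y)=-Y+\sum_{l\le t}M_l^T\xi_l,\qquad V_t=S_t^T\hat G_t^{-1}S_t .$$
By (b), $M_t\hat G_{t-1}^{-1}M_t^T\preceq4\tau I\preceq I$. The Woodbury identity then gives
$$\hat G_{t-1}^{-1}-\hat G_t^{-1}\succeq\tfrac12\hat G_{t-1}^{-1}M_t^TM_t\hat G_{t-1}^{-1}.$$
Therefore
$$E_AV_t\le E_AV_{t-1}-\tfrac12E_A\sum_k(u_{tk}-\hat u_{tk})^2+\tau\rho\sum_k|u_{tk}| .$$
As $V_0\le n$, summation yields $E_A\mathcal E\le2n+2\tau\rho U$. Averaging (10) over $A$ and using $\alpha\le\lambda\le\Lambda$, we obtain
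$$\Delta\le13\alpha U+8n/\alpha^2+\Lambda Z/\alpha .$$
Take expectations and sum over the $J$ values of $\lambda$. Q.E.D.

**Proposition 6** *For every distribution on grid instances, the output of the method is within $\varepsilon/2$ of $X$ in the sup norm with probability at least $3/4$.*

**Proof:** For the analysis, freeze the process as soon as it stops or $\Omega_{t-1}$ fails, by setting $f_{t1}=f_{t2}=\psi_t=0$ from that step on. While it is not frozen, $\nu$ is the conditional distribution of $X$ given the transcript and the indicators of $\Omega_0,\dots,\Omega_{t-1}$.

On the support of $\nu$ we can write $\psi_t/2=\phi_{t1}(f_{t1})+\phi_{t2}(f_{t2})$. Each $\phi_{tk}$ is one of
$$0,\qquad u/2,\qquad(u+\theta|u|^q)/2,\qquad-\theta|u|^q$$
on $[-\Lambda,\Lambda]$, extended by constants outside this interval. These functions are 1-Lipschitz.

Using fresh randomness, draw $(f_{tk},\phi_{tk})_{k=3,4}$ from the conditional distribution of $(f_{tk},\phi_{tk})_{k=1,2}$ given the preceding transcript and indicators. These extra draws carry no further information about the instance. Let $\mathcal F_t$ be generated by the transcript, the indicators and the extra draws through step $t$. By (6) and (7), Lemma 5 applies with $Y=(1,X)$, $\alpha=\theta^2$ and $\tau=\theta^9$. Since $n/\alpha^2\le\alpha T$, its bound is at most $13J\alpha(EU+T)$, where $J=O(\ln N)$.

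Write $U=U_1+U_2$, where $U_1$ collects the terms with $k\le2$. By (7) and conditional independence, $EU_2\le9T$. Lemma 5 also applies with every $\phi_{tk}$ replaced by the absolute value. It then gives $EU_1\le9T+o(EU_1+T)$, so
$$EU_1\le10T .\tag{11}$$
Now use the original $\phi_{tk}$. By Lemma 4,
$$\frac\theta{20}\,E[\text{number of test steps}]\le260J\theta^2T .$$
Hence the expected number of test steps is $o(T)$.

We count scaling steps by a determinant, as in online row sampling [9]. Before encoding, every function has Euclidean norm at most $128H/\delta$. An encoding error has squared Euclidean norm at most $\operatorname{tr}G_{t-1}/(16\Lambda)^2$. Thus
$$\operatorname{tr}G_t\le(1+\Lambda^{-2})\operatorname{tr}G_{t-1}+O(H^2/\delta^2).$$
Since $T\le\Lambda^2$, it follows that $\ln\det G_T\le n\ln\operatorname{tr}G_T=O(N)$. A scaling step has $|f_{t1}|_*\ge\mu/2$, so it multiplies the determinant by at least $1+\mu^2/4$. There are therefore $O(N\theta^{-10})=o(T)$ scaling steps. By Markov's inequality, the process runs for $T$ steps without freezing with probability $o(1)$.

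If some $\Omega_t$ fails, then $n+U_1^2>\Lambda^2$. By (11), this has probability at most $20T/\Lambda=o(1)$. Finally, given that the method stops by rule 1 while $\Omega_{t-1}$ holds,
$$\Pr[\|X-c\|_\infty>\varepsilon/2]\le\frac2\varepsilon\sum_j\|x_j\|\le\frac{400mH\delta}\varepsilon=\frac1{10}.$$
The probability of failure is thus at most $1/10+o(1)$. Q.E.D.

## 5. Asynchronous distributed implementation

We use the delay model of [19]. Any processor may send to any other. A message arrives within $L_1$ computations, every processor computes at least once in any $L_2$ computations, and $L=L_1+L_2$. We also count bits. Shihab [18] gives lower bounds on the number of rounds when messages must follow the dependency graph of the problem; that restriction is not imposed here.

### Description of the implementation

Arrange the processors in a binary tree of depth at most $\log_2R$. At each step, every processor with a useful constraint prepares an announcement. When it has heard from its children, a processor passes to its parent the announcement of the lowest numbered such processor in its subtree, or reports that there is none. The root sends the result down the tree, and the discarded announcements are ignored.

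A step costs each processor $O(s\ln N)$ bits and takes $O(L\ln R)$ computations. Processors act only on the messages they receive. They need no clock and no knowledge of $L$, and the delays do not affect the transcript.

### Convergence under distributed implementation

We can now remove the distribution on instances and prove the main result.

**Proposition 7** *There is a randomized protocol, depending only on $m,R,H$ and $\varepsilon$, with the following properties on every problem satisfying Assumptions A–C. All processors output the same vector $c$, and $\|c-x^*\|_\infty\le\varepsilon$ with probability at least $2/3$. Whatever the delays, each processor sends and receives at most*
$$\Phi(N)=C_1N\exp\big(C_1\sqrt{\ln N\ln\ln N}\big)$$
*bits, where $N=m\ln(mH/\varepsilon)$ and $C_1$ is an absolute constant. With synchronization parameter $L$, the protocol ends within $L\Phi(N)$ computations. The work in one computation is not restricted.*

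**Proof:** Each processor rounds its coefficients toward zero to multiples of $1/D$. It replaces each $b$ by $\min\{b,2\}+(m+2)/D$, rounded up to such a multiple. Let $X$ be $x^*$ rounded toward zero.

If $r'$ is the rounding of $r$, then $|r'(X)-r(x^*)|\le(m+2)/D$ and $|r(x^*)|\le2$. So $X$ satisfies the new constraints, and those of the basis have slack at most $(2m+5)/D\le\theta\delta$. Let $B'$ be the rounded basis and $w=B^{-1}e>0$. Then
$$B'w\ge(1-mH/D)e\ge e/2 .$$
Thus $B'\operatorname{diag}(w)$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Hence $(B')^{-1}\ge0$ and $(B')^{-1}e\le2w$. We have obtained a grid instance, with $\|X-x^*\|_\infty\le\varepsilon/2$.

Let $\mathcal I$ be the finite set of grid instances. Consider deterministic protocols that run for at most $T$ steps on the tree, with messages of the size above. Fixing the coins in Proposition 6 shows that, for every distribution on $\mathcal I$, one of them succeeds with probability at least $3/4$. Only finitely many patterns of success are possible, so the minimax theorem applies, as in Yao [23]. It gives a mixture of these protocols that succeeds with probability at least $3/4$ on every instance.

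We remove the shared randomness by Newman's argument [15]. Draw $\lceil72\ln|\mathcal I|\rceil+1$ protocols from the mixture. By Hoeffding's inequality and a union bound, there is a draw such that, on every instance, at least $2/3$ of the protocols succeed. Fix this list. The root selects one member at random and sends its index down the tree.

There are $\exp(O(m\ln D))$ possible points $X$ and possible constraints, and an instance consists of one point and $R$ sets of constraints. The index therefore has $O(m\ln D)=O(N)$ bits. In all, each processor exchanges $O(N+Ts\ln N)$ bits, within $O(LT\ln R)$ computations. Q.E.D.

Repeating the protocol $O(\ln(1/\eta))$ times and taking coordinatewise medians lowers the failure probability to $\eta$.

**Corollary 7**

*(a) For the diagonally dominant problem of [19], with $\beta$ known and $\|x^*\|_\infty\le1$, there is a protocol whose output is always within $\varepsilon$ of $x^*$. In expectation it uses $N^{1+o(1)}$ bits per processor and $LN^{1+o(1)}$ computations, where $N=m\ln\frac m{(1-\beta)\varepsilon}$.*

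*(b) Suppose that Assumptions A and B hold and that the constraints have integer data. Let $\Delta\ge2$ be a known bound on the absolute values of the minors of the constraint matrix augmented by its right side. Then $x^*$ can be found exactly, with probability at least $2/3$, using $(m\ln(m\Delta))^{1+o(1)}$ bits per processor.*

**Proof:** (a) Run the protocol with accuracy $\varepsilon/(2H)$. Let $\mathcal T$ be the coordinatewise relaxation mapping, which is a sup norm contraction of modulus $\beta$ with fixed point $x^*$ [19]. The processors check whether $\|c-\mathcal T(c)\|_\infty\le\varepsilon/H$, each for its own coordinates, and combine their answers on the tree. If the check fails, they repeat the protocol. Passing the check implies $\|c-x^*\|_\infty\le\varepsilon$, and every successful run passes. The expected number of runs is at most $3/2$.

(b) By Cramer's rule, the entries of $x^*$ and of $B^{-1}$ are at most $\Delta$ in absolute value, and those of $x^*$ have denominators at most $\Delta$. Measure $x$ in units of $\Delta$ and divide the constraints by $m\Delta^2$. Assumption C then holds with $H=m^2\Delta^2$. Take $\varepsilon=1/(3\Delta^3)$. Distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$, so a successful output determines $x^*$. Q.E.D.

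For $\ell$-bit data, part (b) gives $(m^2\ell)^{1+o(1)}$ bits per processor, compared with the average of $\tilde O(m^3\ell)$ given by the general method of [21].

A standard counting argument, of the kind used in [20], shows that little further saving is possible.

**Proposition 8** *Let $\varepsilon\le1/3$. In any protocol that gives every processor an $\varepsilon$-accurate solution of every diagonally dominant problem with probability at least $2/3$, some processor receives at least $\frac m2\log_2\frac2{3\varepsilon}-2$ bits in the worst case, addresses included.*

**Proof:** Take a processor that owns at most $m/2$ variables, and consider the constraints $x_i\le d_i$. Fix its own $d_i$. Let each other $d_i$ range over at least $2/(3\varepsilon)$ points of $[-1,1]$ spaced $3\varepsilon$ apart. For some fixed choice of the coins, the protocol succeeds on $2/3$ of these problems. On any two of them the processor must receive different strings. There are fewer than $2^{k+1}$ strings of at most $k$ bits, and the bound follows. Q.E.D.

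Thus Proposition 7 is optimal within a factor $N^{o(1)}$ when $\varepsilon\le\min\{1/3,1/H\}$. This covers the usual task in dynamic programming, in which rewards lie in $[0,1]$ and an additive error below $1/3$ is required.

### An Example

Split the variables into two equal blocks. Let every constraint have the form
$$x_i\le(1-\beta)+\beta\,p^Tx,$$
where $p$ is a probability vector supported on the block that does not contain $i$. Then $x^*=e$. Start the relaxation method at zero and let the two processors alternate. The block updated in the $t$th computation has error exactly $\beta^t$. For $\beta=1-1/m$ and $\varepsilon=1/m$, relaxation therefore transmits about $\frac12m^2\ln m$ numbers. With these parameters, Corollary 7 uses $m^{1+o(1)}$ bits in expectation on every diagonally dominant problem.

## 6. Conclusion

When the optimal basis is an M-matrix and high accuracy is required, a distributed linear program can be solved with little more communication than is needed to announce its solution. The protocol achieving this is randomized and is not computationally efficient. It also uses many short messages, so its number of computations improves on that of relaxation only when $H$ is larger than about $m$. It remains open whether the same traffic can be achieved with polynomial local work, and whether the factor $N^{o(1)}$ can be made polylogarithmic.

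## References

[1] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.* 6 (1955).

[2] F. Aurenhammer, F. Hoffmann and B. Aronov, Minkowski-type theorems and least-squares clustering, *Algorithmica* 20 (1998).

[3] K. Azoury and M. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, *Machine Learning* 43 (2001).

[4] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai, Nearly optimal communication and query complexity of bipartite matching, FOCS 2022.

[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] J. van den Brand, Z. Song and A. Weng, Computing flows in subquadratic space, arXiv:2605.09547.

[7] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, STOC 2024.

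[8] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford and A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, STOC 2017.

[9] M. B. Cohen, C. Musco and J. Pachocki, Online row sampling, APPROX 2016.

[10] R. W. Cottle and A. F. Veinott, Jr., Polyhedral sets having a least element, *Math. Programming* 3 (1972).

[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, Improving the bit complexity of communication for distributed convex optimization, STOC 2024.

[12] H. Gholizadeh and Y. Jiang, A subquadratic two-party communication protocol for minimum cost flow, arXiv:2510.03427.

[13] A. Graur, A. Sidford and T.-W. Tu, Randomization for faster exact optimization of discounted Markov decision processes, arXiv:2606.05110.

[14] Y. Jin, I. Karmarkar, A. Sidford and J. Wang, Truncated variance reduced value iteration, arXiv:2405.12952.

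[15] I. Newman, Private vs. common random bits in communication complexity, *Inform. Process. Lett.* 39 (1991).

[16] Y. Ouyang, D. Spector and C. B. Stockdale, A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$, arXiv:2608.18068.

[17] A. Rakhlin, K. Sridharan and A. Tewari, Sequential complexities and uniform martingale laws of large numbers, *Probab. Theory Related Fields* 161 (2015).

[18] I. F. Shihab, Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming, arXiv:2604.18615.

[19] P. Tseng, Distributed computation for linear programming problems satisfying certain diagonal dominance condition, Report LIDS-P-1644, M.I.T., 1987.

[20] J. N. Tsitsiklis and Z.-Q. Luo, Communication complexity of convex optimization, *J. Complexity* 3 (1987).

[21] S. S. Vempala, R. Wang and D. P. Woodruff, The communication complexity of optimization, SODA 2020.

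[22] Z. Wang, Endpoint Riesz transforms on normalized graphs, arXiv:2609.28531.

[23] A. C. Yao, Probabilistic computations: toward a unified measure of complexity, FOCS 1977.
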